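\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The number of quantization levels in time-delay systems:
A three-valued design and a logarithmic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Persis and Mazenc steer systems with an input delay from a ball of radius $R$ to a ball of radius $\varepsilon$ by a static law followed by a hysteretic logarithmic quantizer. Their number of levels tends to infinity as $\varepsilon\to0$. We ask whether this is necessary, for designs which must work for every constant delay in an interval $[0,\bar\tau]$. For a class of globally Lipschitz plants of order at least two, three input values suffice for all $R$ and $\varepsilon$, with a small $\bar\tau>0$ which depends only on the plant. The target is then attractive, but small initial conditions may cause one large transient. For exponentially unstable scalar plants with linear growth, every law needs a number of levels of order $\log(R/\varepsilon)$, and this order is attained when $\bar\tau$ is small. The two results settle the order of growth, for small $\bar\tau$, for all stabilizable single-input linear plants with an invertible state matrix.
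\end{abstract}

\section{Introduction}

A quantized controller has finitely many input values at its disposal, and their number is a basic measure of its complexity. With a logarithmic quantizer \cite{EM}, each new level lets the controller act on a smaller scale. One thus expects that a contraction from radius $R$ to radius $\varepsilon$ costs about $\log(R/\varepsilon)$ levels. For scalar discrete-time systems, the relation between number of levels, contraction and convergence time is studied in \cite{FZ}. In continuous time, fast switching can replace small input values: the paper \cite{DP} obtains semi-global practical stability of a class of delay-free nonlinear systems with a ternary controller.

A delay $\tau$ interferes with this mechanism. A relay of amplitude $m$ keeps acting for a time $\tau$ after it should have switched, which produces oscillations of size about $m\tau$. In \cite{FFS} and \cite{SFFC} these oscillations are suppressed by adapting the amplitude, so that the controller needs memory and ever smaller input values. Coders with memory can cope with a delay without enlarging their alphabet \cite{KPRS}, and predictors can be combined with zooming quantizers \cite{KB}, but there too the values applied to the plant are rescaled on line. Static laws with delay and quantization are treated in \cite{L} and by De Persis and Mazenc \cite{DM}. The latter use the hysteretic quantizer of \cite{HIT}, allow any quantization density, and give a formula for the number of levels. This number is unbounded as $\varepsilon\to0$, and Section 3.4 of \cite{DM} presents its growth with $1/\varepsilon$ and with $R$ as what should be expected in general.

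In this paper we study how far that number can be reduced when the static law is arbitrary. We require one design to work for all constant delays in $[0,\bar\tau]$, where $\bar\tau>0$ does not depend on $\varepsilon$ or $R$.

For a class of globally Lipschitz plants of order at least two, which contains the pendulum of \cite{DM}, no growth is needed: three input values give any accuracy. Thus the ternary stabilization known from \cite{DP} is possible, for these plants, under a delay which does not shrink with $\varepsilon$. We imitate small inputs by short pulses, as is classical in pulse-width modulation and dithering (see e.g.\ \cite{IJJV}). No external signal is available here, so the pulses are timed by the decay of the zero dynamics. The main difficulty is that an initial function can hold the state where a pulse is produced, and so turn it into a long one. We arrange that a solution which does not converge directly makes one large excursion, after which all its pulses are correctly timed.

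Scalar plants have no zero dynamics. For exponentially unstable ones with linear growth, we prove that every law needs, up to an additive constant, at least half as many levels as a standard linear design uses. We know of no earlier bound of this kind for arbitrary hysteretic laws with delay.

Section 2 recalls the setting of \cite{DM}. Section 3 contains the assumptions, the results and two examples. The proofs occupy Sections 4 and 5, and Section 6 lists what remains open.

\medskip
\noindent{\bf Notation, definitions}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $\|\varphi\|_c$ is the supremum of $|\varphi|$.
\item The {\em descent} of a Lipschitz function $y$ on an interval $I$ is $\int_I\max\{-\dot y,0\}\,dt$.
\item Differential inequalities are meant almost everywhere.
\end{itemize}

\section{Problem formulation}

\subsection{Quantizers}

Let $\delta\in(0,1)$, $\rho=(1-\delta)/(1+\delta)$, $u_0>0$, and let $j\ge1$ be an integer. The quantizer $\Psi$ of \cite{DM} takes the values $0$, $\pm\rho^iu_0$ and $\pm\rho^iu_0/(1+\delta)$, $0\le i\le j$. Its smallest positive level is
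\[
m=\frac{\rho^ju_0}{1+\delta}.
\]
It turns a continuous signal $z$ into a piecewise constant signal $v$. Initially $v=0$ if $|z|\le m$, and $v=\rho^iu_0\sgn z$ if $\rho^iu_0/(1+\delta)<|z|\le\rho^iu_0/(1-\delta)$. From the initial time on, that time included, the following transitions occur. If $v\ne0$, then $|v|$ moves one level down when $|z|=|v|/(1+\delta)$, and one level up when $|z|=|v|/(1-\delta)$. If $v=0$, then $v$ becomes $m\sgn z$ when $|z|=m$.

We take $v$ right-continuous. We let it saturate at $\pm u_0$ outside the range $|z|\le u_0/(1-\delta)$; our designs never leave this range. The rules imply:
\begin{itemize}
\item[(Q1)] If $v=0$, then $|z|<m$. If $v\ne0$, then $m\le|v|\le u_0$, $\sgn v=\sgn z$ and $|z|>m/(1+\delta)$.
\item[(Q2)] A nonzero output returns to zero only when $|z|=m/(1+\delta)$.
\item[(Q3)] If $|z|\le m$ at all times, then $v\in\{0,\pm m\}$.
\item[(Q4)] Within the range, $v=(1+p)z+e$ with $|p|\le\delta$ and $|e|\le m$.
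\end{itemize}

\subsection{Quantized time-delay systems}

We consider
\begin{equation}\label{loop}
\dot x(t)=f(x(t))+Bv(t-\tau),\qquad v=\Psi(z(x)),
\end{equation}
where $x\in\R^n$, $B\in\R^n\setminus\{0\}$, $f$ is locally Lipschitz with linear growth, and $z:\R^n\to\R$ is of class $C^1$. The delay $\tau\ge0$ is constant. The initial function is $\varphi\in C^1([-2\tau,0],\R^n)$, and the quantizer is started at time $-\tau$. Between two switchings $z(x(t))$ changes by at least a fixed amount. Hence switching times do not accumulate, and there is a unique solution on $[0,\infty)$.

\begin{definition}\label{def}
Fix $\delta$, and let $0<\varepsilon<R$ and $\bar\tau>0$. A design $(z,u_0,j)$ solves Problem ${\cal P}(\varepsilon,R,\bar\tau)$ if, for every $\tau\in[0,\bar\tau]$, every solution of (\ref{loop}) with $\|\varphi\|_c\le R$ satisfies $|x(t)|\le\varepsilon$ for all sufficiently large $t$. The least $j$ for which such a design exists is denoted by $j^*(\varepsilon,R,\bar\tau)$, with $j^*=\infty$ if there is none.
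\end{definition}

This is the property in Definition 1 of \cite{DM}, required of one design for all delays up to $\bar\tau$. The entry time may depend on the solution.

\section{Standing assumptions and main results}

\subsection{Basic assumptions}

The three-valued design applies to plants $\dot x=f(x)+Bu$ with the following two properties.

\medskip
\noindent{\bf (H1)} We have $n\ge2$, and in suitable linear coordinates $(\zeta,y)\in\R^{n-1}\times\R$ the plant reads
\begin{equation}\label{nf}
\dot\zeta=F(\zeta)+Hy,\qquad \dot y=\psi(\zeta,y)+u.
\end{equation}
Here $H\ne0$, the maps $F$ and $\psi$ are globally Lipschitz and vanish at the origin, and there is $\lambda>0$ such that, for all $\zeta,\zeta'$,
\[
(\zeta-\zeta')^\top(F(\zeta)-F(\zeta'))\le-\lambda|\zeta-\zeta'|^2 .
\]
\noindent{\bf (H2)} The origin is an isolated zero of $f$.

\subsection{Comments on the assumptions}\label{comments}

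The form (\ref{nf}) is the regular form of sliding mode control \cite{U}, with contracting zero dynamics. The condition $H\ne0$ says that the input can excite these dynamics.

Let $f(x)=Ax$, with $(A,B)$ stabilizable. Then (H2) means that $A$ is invertible, and (H1) holds whenever $B$ is not an eigenvector of $A$. Indeed, take $B$ as the last basis vector and write $\dot\zeta=A_{11}\zeta+A_{12}x_n$ for the first $n-1$ equations. Then $A_{12}\ne0$, and $(A_{11},A_{12})$ is stabilizable by the Hautus test. Choose $K$ with $A_{11}+A_{12}K$ Hurwitz and put $y=x_n-K\zeta$. Finally, change $\zeta$ linearly so that $|\zeta|^2$ is a strict Lyapunov function for this matrix.

\subsection{Main results}

\begin{proposition}\label{three}
Under (H1) and (H2), there are $\bar\tau>0$ and $\Gamma>0$, depending only on the plant, with the following property. For all $\delta\in(0,1)$ and $0<\varepsilon<R$, Problem ${\cal P}(\varepsilon,R,\bar\tau)$ is solved by a design with $j=1$ and $z$ of class $C^\infty$. The input takes only the values $0$ and $\pm m$, where $m\le\Gamma R$, and the solutions in Definition \ref{def} satisfy $|x(t)|\le\Gamma R$ for all $t\ge0$.
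\end{proposition}

In the next statement no monotonicity, symmetry or sector condition is imposed on $z$.

\begin{proposition}\label{lower}
Let $n=1$, $B=1$ and $ax^2\le xf(x)\le Lx^2$ for all $x$, with $0<a\le L$. Let $\bar\tau>0$ and $\gamma=\min\{a\bar\tau,\,a/(4L)\}$. Every design which solves ${\cal P}(\varepsilon,R,\bar\tau)$ satisfies
\begin{equation}\label{lb}
\Big(\frac{u_0}{m}\Big)^2\ge\frac{\gamma R}{8\varepsilon},
\qquad\mbox{and hence}\qquad
j\ge\frac{\ln(\gamma R/(32\varepsilon))}{2\ln(1/\rho)} .
\end{equation}
Conversely, consider one of these plants, or any stabilizable linear plant. For each $\delta$ there are $\bar\tau>0$ and $C$ such that, for all $0<\varepsilon<R$,
\begin{equation}\label{ub}
j^*(\varepsilon,R,\bar\tau)\le\frac{\ln(R/\varepsilon)}{\ln(1/\rho)}+C .
\end{equation}
\end{proposition}

The bound (\ref{ub}) follows from a standard argument in the spirit of \cite{L} and \cite{DM}. It is included to show that (\ref{lb}) has the right order.

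\subsection{Example 1: linear plants}

\begin{corollary}
Let $f(x)=Ax$, with $A$ invertible and $(A,B)$ stabilizable. Fix $\delta$ and a sufficiently small $\bar\tau>0$. If $AB=aB$ for some $a>0$, then there is $C$ such that, for all $0<\varepsilon<R$,
\[
\frac{\ln(R/\varepsilon)}{2\ln(1/\rho)}-C\le j^*(\varepsilon,R,\bar\tau)\le\frac{\ln(R/\varepsilon)}{\ln(1/\rho)}+C .
\]
In every other case $j^*(\varepsilon,R,\bar\tau)=1$ for all $0<\varepsilon<R$.
\end{corollary}

\begin{proof}
If $B$ is not an eigenvector, Proposition \ref{three} applies by Subsection \ref{comments}. If $AB=aB$ with $a<0$, stabilizability forces $A$ to be Hurwitz, and we take $z=0$. If $a>0$, solutions whose initial function lies on the line $\R B$ stay on that line. With $x=\xi B$ they obey $\dot\xi=a\xi+v(t-\tau)$, so (\ref{lb}) applies. The upper bound is (\ref{ub}).
\end{proof}

For instance, $\dot x_1=x_1+u$ needs an unbounded number of levels. If the plant also has the stable mode $\dot x_2=-x_2+u$, three values are enough.

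\begin{remark}
In Proposition \ref{three}, an arbitrarily small initial function may cause a transient of size comparable to $R$. For exponentially unstable linear plants, a loss of Lyapunov stability cannot be avoided. Let $R\ge2\varepsilon$, and suppose that a design solves ${\cal P}(\varepsilon,R,\bar\tau)$ and also ensures $|x(t)|\le\Gamma_0\|\varphi\|_c+\varepsilon$, with $\Gamma_0\ge1$.

A left eigenvector gives a coordinate $\xi$ with $\dot\xi=\mu\xi+bv(t-\tau)$, ${\rm Re}\,\mu>0$, $b\ne0$. Attraction from radius $R$ requires $u_0\ge R/C$, where $C$ denotes constants depending on the plant and $\bar\tau$. Small solutions stay in $\{|x|\le2\varepsilon\}$, which is impossible with $v\equiv0$. So this ball contains a point where $|z|\ge m$. The constant initial function at that point produces a constant input of modulus at least $m$ on $[0,\bar\tau]$ when $\tau=\bar\tau$. Computing $\xi(\bar\tau)$ gives $m\le C\Gamma_0\varepsilon$. Therefore
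\[
j\ge\frac{\ln(R/(C\Gamma_0\varepsilon))}{\ln(1/\rho)} .
\]
\end{remark}

\subsection{Example 2: the pendulum}

Consider $\dot x_1=x_2$, $\dot x_2=\mp\sin x_1+u$. The upper sign gives Example 2 of \cite{DM}, and the lower sign gives the inverted pendulum. With $\zeta=x_1$ and $y=x_1+x_2$ we obtain (\ref{nf}), where $F(\zeta)=-\zeta$, $H=1$ and $\psi=y-\zeta\mp\sin\zeta$. Assumption (H2) is clear. Hence three torque values bring the pendulum from any given ball to any given neighborhood of the origin. The tolerated delay depends neither on these two sets nor on the quantization density.

\section{Proof of Proposition \ref{three}}

We first move the target to a nearby point where the drift is small but not zero, so that pulses of one sign can keep the state there. We then define the law and show that each solution either converges directly or starts an excursion. In the second case we follow it until it settles near the target.

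\subsection{Normalization}

Rescaling time, $y$ and $\zeta$, we may assume $\lambda=10$ and $|H|=1$ in (\ref{nf}). Write
\[
s=|\zeta|,\qquad \|x\|=s+|y| ,
\]
and let $L\ge10$ be a Lipschitz constant of $F$, and of $\psi$ for this norm. By equivalence of norms, we may measure $R$ and $\varepsilon$ with $\|\cdot\|$.

In this section and in the Appendix, $C$ and the constants in $O(\cdot)$ depend only on $L$. We fix $\sigma>0$, sufficiently small in terms of $L$, and set
\[
h=\sigma^2,\qquad \bar\tau=h^2,\qquad m=2R/h^2,\qquad j=1,\qquad u_0=(1+\delta)m/\rho .
\]

The map $-F$ is continuous and strongly monotone, hence onto. So for each $y^*$ there is $\zeta^*$ with $F(\zeta^*)+Hy^*=0$, and $|\zeta^*|\le|y^*|/10$. Take $y^*\ne0$ so small that $x^*=(\zeta^*,y^*)$ satisfies $(1+L)\|x^*\|\le\varepsilon$ and, by (H2), $\psi(x^*)\ne0$.

Now use $\pm(x-x^*)/m$ as the state and $\pm u/m$ as the input. This preserves the form (\ref{nf}), the data $H,\lambda,L$ and the equality $F(0)=0$. Since the quantizer is odd, we may choose the sign so that the new $\psi$ satisfies
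\[
\psi(0)=-\kappa,\qquad 0<\kappa\le L\|x^*\|/m\le h^2 .
\]
From now on we work in these variables, in which the smallest level is $1$ and $\|x(0)\|\le h^2$. It suffices to find a smooth $z$ with $|z|\le1$ such that, for every $\tau\le h^2$,
\begin{equation}\label{goal}
\|x(t)\|\le1\ \mbox{ for all }t\ge0,\qquad \|x(t)\|\le\kappa\ \mbox{ for all large }t .
\end{equation}
Indeed, in the original variables the ultimate bound is then $m\kappa+\|x^*\|\le\varepsilon$.

Along any solution
\begin{equation}\label{sdot}
-Ls-|y|\le\dot s\le-10s+|y| .
\end{equation}
In particular, whatever the input,
\begin{equation}\label{clock}
1\le-\frac{d}{dt}\ln s\le L+5\qquad\mbox{while } s>0 \mbox{ and } |y|\le5s .
\end{equation}
This is the clock which times the pulses.

\subsection{The control law}

For $i\in\mathbb Z$ let $s_i=\sigma e^{-ih}$ and $d_i=\min\{1,s_i/\sigma\}$. Let $N$ be the least integer with $s_N\le\kappa/(8L)$, and put
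\[
\theta=s_N,\qquad r=\max\{s,\theta\} .
\]
Then
\begin{equation}\label{kappa}
8L\theta\le\kappa\le16L\theta,\qquad |\psi|\le C(r+|y|) .
\end{equation}
Pulses will be produced on thin shells, whose radii form the set $\Sigma$ below. We also need an open enlargement $\Sigma'$:
\[
\Sigma=\bigcup_{i<N}[s_ie^{-hd_i},\,s_i],\qquad
\Sigma'=\bigcup_{i<N}(s_ie^{-2hd_i},\,s_ie^{hd_i}) .
\]
We have $[s_1,\infty)\subset\Sigma$. Since $d_{N-1},d_{N-2}\le1/4$, we also have $\Sigma'\subset(\theta e^{h/2},\infty)$. Define
\begin{align*}
P_+&=\{y\le-4r\}\cup\{y\ge4r,\ s\le s_1\}\cup\{s\in\Sigma,\ -2s\le y\le-s\},\\
P_-&=\{y\ge s\ge\sigma\}\cup\{s\in\Sigma,\ s\le y\le2s\},\\
O_+&=\{|y|>3r\}\cup\{s\in\Sigma',\ y<0\},\\
O_-&=\{y>0,\ s>s_1\}\cup\{s\in\Sigma',\ 0<y<3s\}.
\end{align*}
The sets $P_\pm$ are closed and disjoint, and $P_\pm$ is contained in the open set $O_\pm$. Choose smooth functions $z_\pm:\R^n\to[0,1]$ with disjoint supports, such that $z_\pm=1$ on $P_\pm$ and the support of $z_\pm$ lies in $O_\pm$.

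One more term acts close to the target. Let $w=\kappa\theta/8$ and
\[
J=[-2\theta-w,\,-2\theta],\qquad J'=(-2\theta-2w,\,-2\theta+\theta/100).
\]
Choose a smooth $\beta:\R\to[0,1]$, supported in $[-2.1\,\theta,-1.9\,\theta]$, with $\{\beta=1\}=J$ and $\{\beta>1/(1+\delta)\}=J'$. Choose a smooth $\chi:\R\to[0,1]$ which equals $1$ for $s\le\theta$ and $0$ for $s\ge\theta e^{h/2}$. The law is
\[
z(x)=z_+(x)-z_-(x)+\chi(s)\beta(y).
\]
The last term vanishes on $O_+\cup O_-$, so $|z|\le1$. By (Q1) and (Q3), $v\in\{0,\pm1\}$, and
\begin{equation}\label{rules}
\begin{array}{l}
v=\pm1\ \mbox{ on }P_\pm;\qquad v=-1\ \mbox{ only in }O_-;\\[1mm]
v=1\ \mbox{ only in }O_+\mbox{ or where }\chi(s)\beta(y)>0 .
\end{array}
\end{equation}
Note that for $s\le s_1$ the law pushes $y$ upward on {\em both} sides of the region $|y|\le4r$. For such $s$, negative inputs come only from the thin shells.

\subsection{Solutions before the excursion}

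Fix $\tau\le h^2$ and a solution. Let
\[
G=\{0\}\cup\{t\ge0:\ |y(t)|\le4r(t)\},
\]
and call the components of $[0,\infty)\setminus G$ {\em gaps}. Let $t^*$ be the left endpoint of the first gap longer than $h$, with $t^*=\infty$ if there is none.

\begin{lemma}\label{before}
Let $\omega(t)=\max\{\theta,h^2e^{-t}\}$. Then $\|x(t)\|\le26\,\omega(t)$ for all finite $t\in[0,t^*]$.
\end{lemma}

\begin{proof}
Take $T\in G$ with $T\le t^*$, and assume for the moment that $s\le s_1$ on $[0,T]$. Let $D(t)$ be the descent of $y$ on $I_t=[\max\{0,t-h\},t]$. Let $\bar r,\bar y,\bar D$ be the suprema over $[0,T]$ of $r/\omega$, $|y|/\omega$, $D/\omega$. We derive three inequalities between them, using $\omega(0)=h^2$ and $\omega(t)\le\omega(t')\le e^{t-t'}\omega(t)$ for $t'\le t$.

First, (\ref{sdot}) gives $s(t)\le e^{-10t}h^2+\bar y\,\omega(t)\int_0^te^{-9(t-t')}dt'$. Hence
\begin{equation}\label{g1}
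\bar r\le1+\bar y/9 .
\end{equation}

Second, let $t$ lie in a gap $(t',t'')\subset[0,T]$. Its length is at most $h$. If $y(t)>0$, then $y(t)\le|y(t'')|+D(t'')$. If $y(t)<0$, then $|y(t)|\le|y(t')|+D(t)$. On $G\cap[0,T]$ we have $|y|\le\max\{1,4\bar r\}\,\omega$. Since $e^h\le5/4$, it follows that
\begin{equation}\label{g2}
\bar y\le2+5\bar r+\bar D .
\end{equation}

Third, $D(t)$ is at most $\int_{I_t}|\psi|$ plus the measure of $\{t'\in I_t:v(t'-\tau)=-1\}$. By (\ref{kappa}), the integral is at most $Ch(\bar r+\bar y)\omega(t)$. The times $t'<\tau$ contribute at most $h^2$. They occur only if $t\le2h$, and then $h^2\le2\omega(t)$. At the other times, (\ref{rules}) and $s\le s_1$ show that $s\in\Sigma'$ and $|y|\le4s$ at time $t'-\tau\in I_{t-\tau}$. By Lemma \ref{comb}(b) in the Appendix, their measure is at most $C\sigma(\bar r+\bar D)\omega(t)$. Thus
\begin{equation}\label{g3}
\bar D\le2+C\sigma(\bar r+\bar y+\bar D).
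\end{equation}

From (\ref{g1}) and (\ref{g2}) we get $\bar y\le\frac94(7+\bar D)$. For small $\sigma$, (\ref{g3}) then gives $\bar D\le3$. So $\bar y\le22.5$, $\bar r\le3.5$, and $\|x\|\le26\,\omega$ on $[0,T]$.

It remains to justify the assumption. Suppose that $s$ reaches $s_1$ for the first time at a finite $t\le t^*$, and let $T$ be the last point of $G$ in $[0,t]$. Then $t-T\le h$ and $\|x(T)\|\le26h^2$. Since $|v|\le1$, we get $\|x(t)\|\le Ch<s_1$, a contradiction. We may therefore take $T=t^*$, or $T$ arbitrarily large if $t^*=\infty$.
\end{proof}

Since $26\,\theta\le\kappa$, Lemma \ref{before} proves (\ref{goal}) when $t^*=\infty$. In the rest of the section $t^*$ is finite.

\subsection{The excursion}

During the excursion $y$ goes up and comes back, while $s$ grows to about $2\sigma$.

\begin{lemma}\label{excursion}
There is $t_1>t^*$ such that $y(t_1)=s(t_1)\in[\sigma,3\sigma]$ and $\|x\|\le C\sqrt\sigma$ on $[t^*,t_1]$.
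\end{lemma}

\begin{proof}
Measure time from $t^*$, and consider $0\le t\le4\sqrt\sigma$. We have $\|x(0)\|\le26h^2$ and $|v|\le1$. Gronwall's inequality gives $\|x\|\le C(h^2+t)$, and then (\ref{sdot}) gives $r\le C(h^2+t^2)$. Integrating (\ref{nf}) and using $\tau\le h^2$, we obtain
\begin{equation}\label{approx}
y(t)=\int_0^tv+O(h^2+t^2),\qquad s(t)=\Big|\int_0^ty\Big|+O(\sigma^{3/2}).
\end{equation}

On $(0,h]$ we have $|y|>4r$ and $s<s_1$, so $v=1$. If $t\ge h$ and $v=1$ on $(0,t)$, then $y(t)\ge t-Ct^2>4r(t)$. Hence $v$ remains equal to $1$ until $s$ reaches $s_1$. Up to that time $y=t+O(\sigma)$ and $s=t^2/2+O(\sigma^{3/2})$. So that time is $T+O(\sigma)$, where $T=\sqrt{2\sigma}$.

For $T\le t\le5T/2$, the bound $v\ge-1$ and (\ref{approx}) give $y(t)\ge2T-t-C\sigma$, and therefore
\[
s(t)\ge\sigma+\tfrac12(t-T)(3T-t)-C\sigma^{3/2}.
\]
Thus there is $C_1$, depending only on $L$, such that $s>\sigma$ on $[T+C_1\sigma,\,5T/2]$. At the left end of this interval $y=T+O(\sigma)>s$. From there the state stays in $P_-$, and $v=-1$, until $y=s$ or $t=5T/2$. Consequently $y=2T-t+O(\sigma)$ from time $T$ until that moment. Since $0\le s\le C\sigma$, the equality $y=s$ occurs first, at a time $t_1=2T+O(\sigma)$. By (\ref{approx}), $s(t_1)=T^2+O(\sigma^{3/2})=2\sigma+O(\sigma^{3/2})$.
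\end{proof}

\subsection{The return}

\begin{lemma}\label{return}
There is $t_2>t_1$ such that $s$ decreases to $\theta$ on $[t_1,t_2]$, $|y|\le\frac32s$ on this interval, and $\int_{t_2-\tau}^{t_2}|v|\le\theta/20$.
\end{lemma}

\begin{proof}
Let $t_2$ be the first time after $t_1$ at which $s=\theta$ or $|y|=\frac32s$. It is finite by (\ref{clock}). On $[t_1,t_2]$ we have $r=s$. We also have $\chi(s)\beta(y)=0$ there, because $\frac32e^{h/2}<1.9$. Hence (\ref{rules}) gives, on this interval,
\begin{equation}\label{cone}
\begin{array}{l}
vy\le0;\qquad v=0\ \mbox{ if }s\notin\Sigma';\\[1mm]
v=-\sgn y\ \mbox{ if }s\in\Sigma\mbox{ and }|y|\ge s .
\end{array}
\end{equation}
The input which has been produced but not yet applied satisfies
\begin{equation}\label{pending}
\int_{t-\tau}^t|v|\le C\sigma s(t),\qquad t_1\le t\le t_2 .
\end{equation}
For $t\ge t_1+\tau$ this is Lemma \ref{comb}(a). For smaller $t$ it holds because $s(t)\ge\sigma/2$ and $\tau\le\sigma^4$. It thus only remains to exclude $|y(t_2)|=\frac32s(t_2)$.

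Suppose that $y(t_2)=\frac32s(t_2)$; the other sign is treated in the same way. Let $t'\in[t_1,t_2)$ be the last time at which $|y|=s$, and let $\Delta=t_2-t'$. On $[t',t_2]$ we have $y\ge s$, and by (\ref{clock}) and (\ref{kappa}),
\[
\frac{d}{dt}\,\frac ys\le C+\frac{v(t-\tau)}{s(t)} .
\]
We integrate this inequality. By (\ref{pending}), the inputs produced before $t'$ contribute at most $C\sigma$. By (\ref{cone}), the later ones are nonpositive, and equal to $-1$ when $s\in\Sigma$. Since $s$ decreases,
\[
\frac12\le C\Delta+C\sigma-\int_{E}\frac{dt}{s(t)},\qquad E=\{t:\ t'\le t\le t_2-\tau,\ s(t)\in\Sigma\}.
\]
In any subinterval of length $2h$, $\ln s$ drops by at least $2h$. So $s$ runs through a whole interval $[s_{i+1},s_i]$ with $i<N$ and $s_i\le3\sigma$. This adds to the integral at least
\[
\frac{hd_i}{(L+5)s_i}\ge\frac{h}{3(L+5)\sigma}.
\]
There are at least $\Delta/(2h)-2$ disjoint such subintervals between $t'$ and $t_2-\tau$. Therefore
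\[
\frac12\le\Big(C-\frac1{6(L+5)\sigma}\Big)\Delta+C\sigma ,
\]
which is false for small $\sigma$.
\end{proof}

\subsection{Practical convergence}

\begin{lemma}\label{keep}
For all $t\ge t_2$ we have $s\le\theta$ and $|y|<3\theta$.
\end{lemma}

\begin{proof}
As long as $|y|\le3\theta$, (\ref{sdot}) keeps $s\le\theta$. Then $z=\beta(y)$ and $|\psi+\kappa|\le4L\theta\le\kappa/2$. So $v$ switches to $1$ when $y$ enters $J$, and back to $0$ when $y$ leaves $J'$. With input $0$, $y$ falls at a speed in $[\kappa/2,3\kappa/2]$. With input $1$, it rises at a speed in $[1/2,1]$. For small $\sigma$, both $w$ and the largest fall $3\kappa\tau/2$ caused by the drift in one delay are at most $\theta/1000$.

By Lemma \ref{return}, $|y|\le1.6\,\theta$ on $[t_2,t_2+\tau]$, so $v=0$ there. Then $y$ falls until a time $t_0$ such that
\begin{equation}\label{reset}
y(t_0)=-2\theta,\qquad v=0\ \mbox{ on }[t_0-\tau,t_0).
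\end{equation}
We show that any time with this property is followed by another, with $-3\theta<y<-\theta$ in between. At $t_0$ the output becomes $1$, and it stays so until $y$ leaves $J'$, at a time $t_0+\Delta$. The input is $0$ on $[t_0,t_0+\tau)$ and $1$ on $[t_0+\tau,t_0+\tau+\Delta)$.

{\em First case: $y$ leaves $J'$ at its upper end.} A fall of $2w$ takes at most $4w/\kappa=\theta/2$, so $\tau\le\theta/2$. After leaving $J'$, $y$ rises for a further time $\tau$, during which $v=0$. It reaches at most $-2\theta+\theta/100+\theta/2$. Then it falls with zero input until (\ref{reset}) holds again.

{\em Second case: $y$ leaves $J'$ at its lower end.} Then $\Delta\le\tau$ and $\theta/6\le\Delta\le\theta/2$. At time $t_0+\tau$, $y$ is below $J'$ but not below $-2\theta-\theta/1000$. The pulse raises $y$ by an amount between $\theta/12$ and $\theta/2$. So $y$ crosses all of $J'$, which produces a second pulse of length at most $2(w+\theta/100)\le\theta/40$. This pulse is applied entirely within the time $\tau$ following the end of the first. During that time
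\[
-2\theta+\frac\theta{12}-\frac\theta{500}\le y\le-2\theta+\frac\theta2+\frac\theta{40},
\]
so $y$ is above $J'$ and $v=0$. Then $y$ falls with zero input until (\ref{reset}) holds again.

In both cases the final fall covers at least $\theta/100$. By (\ref{kappa}) it lasts at least $1/(2400L)$. The cycles therefore exhaust $[t_0,\infty)$.
\end{proof}

Since $4\theta\le\kappa$, Lemmas \ref{before} to \ref{keep} give (\ref{goal}). This proves Proposition \ref{three}.

\begin{remark}
Each of the final cycles has at most four switchings, and its length is bounded below independently of $\varepsilon$. In this regime a higher accuracy costs shorter pulses, while the average switching rate stays bounded.
\end{remark}

\section{Proof of Proposition \ref{lower}}

For the lower bound we test the design with two delays. The delay zero determines the sign of the law outside the target. A suitable positive delay then makes the state jump over the target forever. Write $M=u_0$, and suppose that the design solves ${\cal P}(\varepsilon,R,\bar\tau)$.

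\subsection{Consequences of the delay zero}

Let $\tau=0$ and $x(0)=R$. This solution must get below $R$, so $M\ge aR$. It reaches every $p\in(\varepsilon,R)$. Just before it first does so we have $v<0$, and thus $z(p)\le-m/(1+\delta)$ by (Q1). If equality held, then $v=0$ and $\dot x>0$ whenever $x=p$, and the solution could never pass below $p$. Hence $z<-m/(1+\delta)$ on $(\varepsilon,R)$. In the same way $z>m/(1+\delta)$ on $(-R,-\varepsilon)$. By (Q1) and (Q2), the following holds for every delay:
\begin{equation}\label{latch}
\mbox{if $xv<0$ at some time, this persists as long as }\varepsilon<|x|<R .
\end{equation}

\subsection{A persistent oscillation}

Let $\tau=\gamma R/M$. Then $\tau\le\gamma/a\le\min\{\bar\tau,1/(4L)\}$. Suppose that the first inequality in (\ref{lb}) fails, that is,
\begin{equation}\label{fail}
8M\varepsilon<m^2\tau .
\end{equation}
Since $m\le M$, we get $8\varepsilon<m\tau\le\gamma R$. Hence $m>32L\varepsilon$ and $R>32\varepsilon$. In $[-R,R]$ the speed is at most $LR+M\le2LM/a$. So a motion inside this interval covers at most $R/2$ in time $\tau$.

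Call $t_0$ an {\em arrival} if $|x(t_0)|=\varepsilon$ and, for some $\eta>0$ with $t_0-\tau-\eta\ge0$, we have $|x|>\varepsilon$ on $[t_0-\tau-\eta,t_0)$. Take $\varphi\equiv R$. By the bound on the speed, the first time at which $x=\varepsilon$ is an arrival.

Let $t_0$ be any arrival, say with $x(t_0)=\varepsilon$. For small $\eta$, the bound on the speed gives $\varepsilon<x<R$ on $[t_0-\tau-\eta,t_0)$. We have $x(t_0-\eta)>x(t_0)$, although the drift is positive. So $v<0$ somewhere in $[t_0-\tau-\eta,t_0-\tau]$. By (\ref{latch}) and (Q1),
\[
v\le-m\quad\mbox{on }[t_0-\tau,t_0).
\]
On $[t_0,t_0+\tau]$ we therefore have $\dot x\le-m/2$, and $\dot x\le-m$ once $x\le0$. The state reaches $-\varepsilon$ at a time $t_0+\Delta$ with $\Delta\le4\varepsilon/m<\tau$, and
\[
x(t_0+\tau)\le-\varepsilon-m(\tau-\Delta).
\]
The law is unrestricted inside the target, but the inputs produced there act only for the time $\Delta$. During $[t_0+\tau,t_0+\tau+\Delta]$ we have $\dot x\le M$ while $x<0$. By (\ref{fail}),
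\[
(M+m)\Delta\le8M\varepsilon/m<m\tau .
\]
Hence $x<-\varepsilon$ on $(t_0+\Delta,\,t_0+\Delta+\tau]$. The solution must come back to the target, and the first time it does so is again an arrival.

There are thus infinitely many arrivals, more than $\tau$ apart, and each is followed by an exit from $[-\varepsilon,\varepsilon]$. This contradicts Definition \ref{def} and proves the first inequality in (\ref{lb}). The second follows from $M/m\le2\rho^{-j}$.

\subsection{The upper bound}

There are a positive definite matrix $Q$ and a row $K$ such that
\[
2x^\top Q\,[f(x)+(1+p)BKx]\le-|x|^2\qquad\mbox{for }|p|\le\delta .
\]
In the scalar case take $Q=1/2$ and $K=-(L+1)/(1-\delta)$. In the linear case take the positive definite solution of $A^\top Q+QA-QBB^\top Q+I=0$ and $K=-B^\top Q/(1-\delta)$.

Let $z=Kx$, $V=x^\top Qx$ and $\tau\le1$. Constants now depend on the plant and on $\delta$. As long as $z$ stays within the range, (Q4) gives $|x|\le C(\|\varphi\|_c+m)$ on $[0,\tau]$. For $t\ge\tau$ it gives $|x(t)-x(t-\tau)|\le C\tau(\max_{[t-2\tau,t]}|x|+m)$, and hence
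\[
\dot V\le-cV+C\tau\max_{[t-2\tau,t]}V+Cm^2
\]
with $c>0$. Choose $\bar\tau\le1$ with $C\bar\tau\le c/2$. Halanay's inequality \cite{H} then bounds $V(t)$ by $e^{-2\nu(t-\tau)}\max_{[-\tau,\tau]}V+2Cm^2/c$, with $\nu>0$ depending only on $c$. So there is $C_1\ge1$ such that
\[
|x(t)|\le C_1\big(e^{-\nu t}\|\varphi\|_c+m\big).
\]
Take $u_0=2C_1(|K|+1)R$, and take the least $j\ge1$ for which $m\le\varepsilon/(2C_1)$. Then $z$ never leaves the range, the design solves ${\cal P}(\varepsilon,R,\bar\tau)$, and (\ref{ub}) holds.

\section{Conclusion}

For small constant delays, the number of levels in \cite{DM} can be reduced to its minimum, $j=1$, for all plants satisfying (H1) and (H2). For the scalar plants of Proposition \ref{lower}, no law valid on a whole interval $[0,\bar\tau]$ avoids logarithmic growth.

Several questions remain. The two scalar bounds differ by a factor of two, and the lower one says nothing about designs made for a single known delay. Assumption (H2) leaves out linear plants with a zero eigenvalue, and (H1) does not cover all the nonlinear plants of \cite{DM}. Finally, we have not tried to make $\bar\tau$ large, and the largest delay compatible with three values and arbitrary accuracy is unknown to us.

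\appendix
\section{A technical lemma}

The lemma bounds the time which a solution spends in the shells. Part (b) rests on the fact that a new passage through them requires a descent of $y$.

\begin{lemma}\label{comb}
In the setting of Section 4, let $I\subset[0,\infty)$ be a closed interval of length at most $h$, and let $D$ be the descent of $y$ on $I$.
\begin{itemize}
\item[(a)] If $s>0$ and $|y|\le5s$ on $I$, then $\{t\in I:s\in\Sigma'\}$ has measure at most $C\sigma\min_Is$.
\item[(b)] In any case, $\{t\in I:s\in\Sigma',\ |y|\le4s\}$ has measure at most $C\sigma(\max_Is+D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{clock}), $\ln s$ decreases through an interval of length at most $(L+5)h$. So $s$ meets at most $L+9$ of the intervals which form $\Sigma'$, and each of them has $s_i\le2\min_Is$. The time spent in one of them is at most $3hd_i\le3\sigma s_i$.

(b) Define successive intervals $[a_k,b_k]\subset I$ as follows. The time $a_k$ is the first one in $I$, after $b_{k-1}$ if $k>1$, at which $s\ge\theta$ and $|y|\le4s$. The time $b_k$ is the first later one at which $|y|=5s$, or the end of $I$ if there is none. By (\ref{clock}), $s(b_k)\ge0.9\,s(a_k)\ge0.9\,\theta$. By uniform continuity there are thus finitely many such intervals. They cover the set to be measured, so by (a) its measure is at most $C\sigma\sum_ks(a_k)$. The last term of the sum is at most $\max_Is$. It suffices to show that, for every other $k$, the descent of $y$ on $[a_k,a_{k+1}]$ is at least $s(a_k)/3$.

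If $y(b_k)=-5s(b_k)$, then $y(a_k)-y(b_k)\ge-4s(a_k)+4.5\,s(a_k)=s(a_k)/2$.

If $y(b_k)=5s(b_k)$, let $c_k\le a_{k+1}$ be the first later time at which $y=4s$, and let $Y\ge5s(b_k)$ be the maximum of $y$ on $[b_k,c_k]$. On this interval $0\le y\le Y$, so $\dot s\le Y$ by (\ref{sdot}). Hence
\[
y(c_k)=4s(c_k)\le4s(b_k)+4hY\le0.9\,Y .
\]
The descent is then at least $0.1\,Y\ge0.45\,s(a_k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DP} C. De Persis. Robust stabilization of nonlinear systems by quantized and ternary control. {\em Systems \& Control Letters}, 58, 2009. arXiv:0810.0806.

\bibitem{DM} C. De Persis and F. Mazenc. Stability of quantized time-delay nonlinear systems: A Lyapunov-Krasowskii-functional approach. arXiv:0812.2683, 2008.

\bibitem{EM} N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. {\em IEEE Trans. Automat. Control}, 46:1384--1400, 2001.

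\bibitem{FZ} F. Fagnani and S. Zampieri. Stability analysis and synthesis for scalar linear systems with a quantized feedback. {\em IEEE Trans. Automat. Control}, 48, 2003.

\bibitem{FFS} E. Fridman, L. Fridman and E. Shustin. Steady modes in relay control systems with time delay and periodic disturbances. {\em J. Dynamic Systems, Measurement, and Control}, 122:732--737, 2000.

\bibitem{H} A. Halanay. {\em Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, 1966.

\bibitem{HIT} T. Hayakawa, H. Ishii and K. Tsumura. Adaptive quantized control for nonlinear uncertain systems. In {\em Proc. American Control Conference}, 2006.

\bibitem{IJJV} L. Iannelli, K. H. Johansson, U. T. J\"onsson and F. Vasca. Averaging of nonsmooth systems using dither. {\em Automatica}, 42:669--676, 2006.

\bibitem{KPRS} V. Kostina, Y. Peres, G. Ranade and M. Sellke. Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686, 2018.

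\bibitem{KB} F. Koudohode and N. Bekiaris-Liberis. Simultaneous compensation of input delay and state/input quantization for linear systems via switched predictor feedback. arXiv:2404.11194, 2024.

\bibitem{L} D. Liberzon. Quantization, time delays, and nonlinear stabilization. {\em IEEE Trans. Automat. Control}, 51, 2006.

\bibitem{SFFC} E. Shustin, L. Fridman, E. Fridman and F. Casta\~nos. Robust semiglobal stabilization of the second order system by relay feedback with an uncertain variable time delay. {\em SIAM J. Control Optim.}, 47:196--217, 2008.

\bibitem{U} V. I. Utkin. {\em Sliding Modes in Control and Optimization}. Springer, 1992.

\end{thebibliography}

\end{document}
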